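\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{{\rm\bf i}}
\newcommand{\Loop}{${\tt L}$}
\newtheorem{notation}{Notation}

\title{Termination of Linear Programs with Nonlinear Constraints under the
Xia--Zhang Assumption:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In \cite{XZ} Xia and Zhang gave an algorithm for termination over the reals of
loops with linear updates and strict polynomial conditions. They proved it
correct under the assumption that no oscillating coefficient in the closed form
of a condition has infimum zero. Their algorithm finds these infima on a torus,
which it obtains from a bound on multiplicative relations between algebraic
numbers. We give a short proof of their theorem, under the same assumption,
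with a decision procedure that computes neither the torus nor the relations.
The assumption makes the sign of each infimum constant on the connected
components of an explicit semi-algebraic set, and the rotational part of the
update permutes these components. Like theirs, our procedure always halts, and
its answer ``nonterminating'' is right even if the assumption fails. We give no
new test for the assumption itself.
\end{abstract}

\section{Introduction}

Whether a loop stops on all inputs is a basic question of program verification,
and it can be decided only for restricted classes of loops. For linear updates
and linear conditions, Tiwari \cite{Tiw} decided it over the reals. Braverman
\cite{Bra} treated the rationals and homogeneous loops over the integers, and
Hosseini et al.\ \cite{HOW} completed the integer case.

This paper concerns the loop
\[{\tt L:}\qquad {\bf while}\quad (P_1(X)>0\wedge\dots\wedge P_m(X)>0)\quad
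\{X:=AX\},\]
where $X=(x_1,\dots,x_N)$, $P_s\in\QQ[X]$ and $A\in\QQ^{N\times N}$. In
\cite{XZ} Xia and Zhang showed that its termination over $\ZZ$ is undecidable.
Their main theorem (Theorem 4 there) says that, under an assumption recalled in
Subsection \ref{sec:main}, their algorithm {\tt Termination} decides its
termination over $\RR$.

Their proof expands $P_s(A^nX)$ in terms $n^lr^n$ with bounded, oscillating
coefficients. The hard part is to describe effectively the inputs $X$ at which
a coefficient has positive infimum over $n$. For this they find the rational
relations among the arguments of the eigenvalues, using a bound that goes back
to Baker. They then apply an ergodic theorem and eliminate quantifiers over a
torus. Later work follows the same route with Masser's bound \cite{Mas} and
Kronecker's theorem. Examples are the results of Ouaknine and Worrell on
ultimate positivity \cite{OW} and of D'Costa et al.\ on compact loop conditions
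\cite{DLNOW}. Termination over $\RR$ is decidable without the assumption if the
condition defines a compact set \cite{NOW} or if $A$ has only real eigenvalues
\cite{FHG}, but these cases do not cover the theorem of \cite{XZ}.

Our observation is that the assumption makes the relations unnecessary. The
infimum of a coefficient is a continuous function of $X$. By the assumption, it
vanishes only on the algebraic set where the whole coefficient vanishes. Its
sign is therefore constant on each connected component of the complement. The
rotational part of $A$ permutes these finitely many components, so finitely
many polynomial inequalities determine the sign.

We use this as follows. First, we give an algorithm for \Loop\ over $\RR$ which
halts on every loop. Second, we prove in a single argument that both this
algorithm and {\tt Termination} are correct under the assumption. Apart from
linear algebra with algebraic numbers, the only tools are the algorithms of
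Tarski and Collins, on which \cite{XZ} also relies. Finally, we show that
multiplicative relations do matter for \emph{testing} the assumption, a task
which is not part of the theorem.

The residue classes and the comparison of leading terms are taken from
\cite{XZ}, which builds on \cite{Tiw}. The factorization of $A$ below is
classical, and Karimov \cite{Kar} uses such a factorization to verify linear
dynamical systems. The step that we believe to be new is Lemma \ref{le:comp}.

Section 2 briefly treats the integers. Section 3 presents the algorithm and
ends with the proof of the main theorem. Section 4 discusses the assumption,
and Section 5 concludes.

\section{Undecidability of \Loop\ over $\ZZ$}

\begin{definition}
\Loop\ is {\em nonterminating} over $\ZZ$ (over $\RR$) if some $X$ in $\ZZ^N$
(in $\RR^N$) satisfies $P_s(A^nX)>0$ for all $s$ and all $n\ge0$. If there is
no such $X$, it is {\em terminating}.
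\end{definition}

The reduction from Hilbert's tenth problem in \cite{XZ} works without its
auxiliary variable. We record this here, although Section 3 does not use it.

\begin{theorem}[\cite{XZ}]
Termination of \Loop\ over $\ZZ$ is undecidable, and it remains so with $\ge$
in place of $>$.
\end{theorem}
\begin{proof}
Let $f\in\ZZ[X]$ and take $A=I$. With the condition $1-f^2>0$, or the condition
$-f^2\ge0$, the loop is nonterminating exactly when $f$ has an integer zero.
The latter property is undecidable \cite{Mat}. \qed
\end{proof}

\section{Relatively Complete Algorithm for \Loop\ over $\RR$}

We compute exactly with algebraic numbers, and semi-algebraic sets are given by
formulas with real algebraic coefficients. We use two standard facts (see also
\cite{BPR}).
\begin{description}
\item[(F1)] Every first-order formula over the ordered field $\RR$ can be
effectively converted into an equivalent quantifier-free formula. In
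particular, sentences are decidable \cite{Tar}.
\item[(F2)] Given finitely many polynomials, one can compute a partition of
$\RR^N$ into finitely many connected semi-algebraic cells, on each of which
every given polynomial has constant sign \cite{Col}.
\end{description}
As is well known \cite{SS}, these facts give the connected components of the
complement of an algebraic set. Take the cells outside the set, and merge two
of them whenever one meets the closure of the other.

\subsection{General Expression for the Loop Conditions}

Let $U$ act on the generalized eigenspace of each eigenvalue $\xi\ne0$ of $A$
as the scalar $\xi/|\xi|$, and on that of $0$ as the identity. Conjugate
eigenspaces receive conjugate scalars, so $U$ is real. It commutes with $A$,
and the eigenvalues of $V=AU^{-1}$ are the numbers $|\xi|$. Let $\|X\|$ be the
largest modulus of the coordinates of $X$ in a fixed complex eigenbasis of $U$.
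Then $U$ is an isometry for this norm.

Let $e$ be the multiplicity of the eigenvalue $0$, possibly $e=0$. As in
\cite{XZ}, the $s$-th condition is split into residue classes modulo a period
$T_s$. There $T_s$ is the common period of the roots of unity among the numbers
$\eta/|\eta|$, where $\eta^n$ runs over the exponentials in the closed form of
$P_s(A^{e+n}X)$. It can be found by trial, since a root of unity of degree $d$
and order $q$ satisfies $d=\varphi(q)\ge\sqrt{q/2}$. Our proofs work for any
positive integers $T_s$, provided the assumption refers to the same choice.

\begin{definition}
For each pair $j=(s,t)$ with $1\le s\le m$ and $0\le t<T_s$, put
\[G_j(X,n)=P_s(A^{e+t+T_sn}X),\qquad R_j=U^{T_s}.\]
\end{definition}

\begin{lemma}\label{le:exp}
One can compute finitely many nonzero polynomials $c_{j1},c_{j2},\dots$ with
real algebraic coefficients such that, for all $X\in\RR^N$ and $n\ge0$,
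\begin{equation}\label{eq:exp}
G_j(X,n)=\sum_i c_{ji}(R_j^nX)\,g_{ji}(n).
\end{equation}
Here each $g_{ji}(n)$ has the form $n^lr^n$ with $r>0$ and an integer $l\ge0$,
and $g_{j,i+1}(n)=o(g_{ji}(n))$ as $n\to\infty$.
\end{lemma}
\begin{proof}
By the Jordan form of $V$, each entry of $V^{e+t+T_sn}$ is a real linear
combination of sequences $n^lr^n$ with $r>0$. (The exponent $e$ removes the
nilpotent blocks.) Products of such sequences have the same form. Collecting
terms and sorting them by growth gives
\[P_s(U^{e+t}V^{e+t+T_sn}Y)=\sum_i c_{ji}(Y)\,g_{ji}(n),\]
and all numbers involved are algebraic. Now put $Y=R_j^nX$. \qed
\end{proof}

\subsection{Main Algorithm}\label{sec:main}

The coefficients in (\ref{eq:exp}) are bounded in $n$, because $R_j$ is an
isometry.

\begin{notation}
For each coefficient, put
\[\mu_{ji}(X)=\inf_{n\ge0}c_{ji}(R_j^nX),\qquad
Z_{ji}=\{X: c_{ji}(R_j^nX)=0\mbox{ for all }n\ge0\}.\]
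\end{notation}

\noindent{\tt Assumption.} For all $j,i$ and all $X\in\RR^N$, if
$\mu_{ji}(X)=0$ then $X\in Z_{ji}$.

\medskip
The algorithm {\tt Termination} of \cite{XZ} guesses a leading term in each
$G_j$. It requires the coefficient of this term to have positive infimum and
the earlier coefficients to have nonnegative infimum. Thus it answers
``nonterminating'' if the set
\begin{equation}\label{eq:S}
S=\bigcap_j\bigcup_i\,\{X:\mu_{ji}(X)>0\mbox{ and }\mu_{jh}(X)\ge0
\mbox{ for all }h<i\}
\end{equation}
is nonempty, and ``terminating'' otherwise. In \cite{XZ} both the assumption
and the set $S$ are expressed through minima on a torus. Subsection
\ref{sec:torus} checks that the two formulations agree.

Our algorithm never computes $\mu_{ji}$.

\medskip
\noindent\textbf{Algorithm}~~{\tt Components}
\begin{description}
\item[Step 0] Compute the expansions (\ref{eq:exp}).
\item[Step 1] For each $j,i$, compute $Z_{ji}$ and the connected components of
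$\RR^N\setminus Z_{ji}$. Let $q_{ji}$ be their number.
\item[Step 2] Let $W_{ji}$ be the union of those components $K$ that satisfy
\[c_{ji}(R_j^nY)>0\quad\mbox{for all }Y\in K\mbox{ and }0\le n<q_{ji}.\]
\item[Step 3] Form the semi-algebraic set
\[S'=\bigcap_j\bigcup_i\,(Z_{j1}\cap\dots\cap Z_{j,i-1}\cap W_{ji}).\]
\item[Step 4] Answer ``nonterminating'' if $S'\ne\emptyset$, and
``terminating'' if $S'=\emptyset$.
\end{description}

\begin{example}
The running example of \cite{XZ} has the condition $f(X)+x_5>0$, where
$f=x_1(x_1+x_2)-(x_3+x_4)^2$, and the update $A={\rm diag}(A_1,A_2,-1/2)$. The
$2\times2$ block $A_1$ is conjugate to an irrational rotation, and the
$2\times2$ block $A_2$ has order $3$. With period $6$ we get
$R={\rm diag}(A_1^6,1,1,1)$ and, for $0\le t<6$,
\[G_t(X,n)=f(A^tR^nX)+(-1/2)^tx_5\cdot64^{-n}.\]
If $(x_1,x_2)\ne0$, its orbit under $A_1^6$ is dense in an ellipse centered at
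$0$, on which $x_1(x_1+x_2)$ takes both signs. The first coefficient then has
negative infimum. If $(x_1,x_2)=0$, that coefficient is constant in $n$, as the
second one always is. So the assumption holds.

The set $Z_{t1}$ is a subspace of codimension $3$. Its complement is connected
and contains points where $f(A^tX)<0$, so $W_{t1}=\emptyset$. Also
$W_{t2}=\{(-1)^tx_5>0\}$. Hence $S'\subseteq W_{02}\cap W_{12}=\emptyset$, and
the answer is ``terminating''.
\end{example}

\subsection{Compute Where a Coefficient Has Positive Infimum}

In this subsection we fix $j$ and $i$ and drop them from the notation.

\begin{lemma}\label{le:basic}
\begin{enumerate}
\item The function $\mu$ is continuous.
\item For every $X$, $\mu(X)=\liminf_{n\to\infty}c(R^nX)$.
\item Let $D$ be the dimension of the space of polynomials in $X$ of degree at
most $\deg c$. Then $Z=\{X:c(R^nX)=0\mbox{ for }0\le n<D\}$, and $RZ=Z$.
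\end{enumerate}
\end{lemma}
\begin{proof}
1. On a closed ball centered at $0$, the polynomial $c$ is uniformly
continuous. As $R$ is an isometry of this ball, all the functions $c\circ R^n$
share one modulus of continuity, and their infimum inherits it.

2. The powers of $R$ are bounded, so some subsequence $R^{a_k}$ converges. We
may take the gaps $b_k=a_{k+1}-a_k$ to tend to infinity. Then
$\|R^{b_k}-I\|=\|R^{a_{k+1}}-R^{a_k}\|\to0$, so $c(R^{n+b_k}X)\to c(R^nX)$.
Thus every term of the sequence is also a limit point of it.

3. The map $p\mapsto p\circ R$ is an invertible linear operator on that space
of polynomials. By the Cayley--Hamilton theorem, each $c\circ R^n$ with
$n\in\ZZ$ is a linear combination of $c,c\circ R,\dots,c\circ R^{D-1}$. Both
claims follow. \qed
\end{proof}

The next lemma replaces the computation of the torus.

\begin{lemma}\label{le:comp}
We have $W\subseteq\{X:\mu(X)>0\}$. Under the assumption, equality holds.
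\end{lemma}
\begin{proof}
Since $RZ=Z$, the map $R$ permutes the $q$ components of $\RR^N\setminus Z$. So
for a component $K$, the list $K,RK,\dots,R^{q-1}K$ contains every $R^nK$.
Hence $K\subseteq W$ if and only if $c>0$ on $R^nK$ for all $n\ge0$. In
particular, $RW\subseteq W$ and $c>0$ on $W$.

Let $X\in W$, and let $H$ be the closure of $\{R^nX:n\ge0\}$, a compact set.
Because $R$ is an isometry preserving the closed set $Z$, all points $R^nX$
have the same positive distance from $Z$ (infinite if $Z$ is empty). So $H$
misses $Z$. Being a finite union of components, $W$ is closed in
$\RR^N\setminus Z$. Therefore $H\subseteq W$, and $\mu(X)=\min_Hc>0$.

Conversely, suppose that the assumption holds and $\mu(X)>0$. Then $X$ lies in
some component $K$. The continuous function $\mu$ has no zero on the connected
set $K$, so it is positive throughout $K$. Thus $c(R^nY)\ge\mu(Y)>0$ for all
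$Y\in K$ and $n\ge0$, that is, $K\subseteq W$. \qed
\end{proof}

\subsection{Compare with the Formulation on a Torus}\label{sec:torus}

This subsection only translates the definitions of \cite{XZ} into ours. It is
not needed for the correctness of {\tt Components} under the assumption as
stated above.

The coefficient of $n^lr^n$ in $G_j$ is called $C_{jkl}(X,n)$ in \cite{XZ}.
Like our $c_{ji}(R_j^nX)$, it is a linear combination of sequences $\omega^n$
with $|\omega|=1$. The sequences $n^l\eta^n$ with $\eta\ne0$ are linearly
independent. So the two families of coefficients coincide, up to positive
constant factors and coefficients that vanish identically.

For fixed $X$, each coefficient is written in \cite{XZ} as $F(z(n))$. Here $F$
is a real trigonometric polynomial on the torus $\{z\in\CC^d:|z_k|=1\}$, the
numbers $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\QQ$, and
\[z(n)=\big(e^{2\pi\ii(T_sn+t)\alpha_1},\dots,e^{2\pi\ii(T_sn+t)\alpha_d}\big).\]
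The next lemma applies to any representation of this form. It is a case of
Kronecker's theorem, and we include the classical averaging proof, whose ideas
are due to Weyl and Bohr (see \cite{Weyl} and \cite[Ch.~XXIII]{HW}).

\begin{lemma}\label{le:torus}
$\inf_{n\ge0}F(z(n))=\min F$.
\end{lemma}
\begin{proof}
Along $z(n)$, a nonconstant monomial is a geometric sequence whose ratio has
modulus $1$ and differs from $1$. Its averages therefore tend to $0$. By
linearity, the averages of any trigonometric polynomial along $z(n)$ tend to
its mean over the torus. Let $\mu$ be the infimum and $B=\max F$. Then the mean
of $(B-F)^k$ is at most $(B-\mu)^k$. Taking $k$-th roots and letting
$k\to\infty$ gives $B-\min F\le B-\mu$. So $\mu\le\min F$, and the reverse
inequality is clear. \qed
\end{proof}

In \cite{XZ} the conditions $C_{jkl}\succ0$ and $C_{jkl}\succeq0$ mean
$\min F>0$ and $\min F\ge0$. By Lemma \ref{le:torus}, the solutions of the
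systems in Step 3 of {\tt Termination} together form the set (\ref{eq:S}).

The assumption of \cite{XZ} says that $\min F\ne0$ unless the oscillating part
$C_{jkl2}$ of the coefficient, made up of the terms with $\omega\ne1$, is
identically zero in $n$. In other words, a coefficient with infimum $0$ must be
constant in $n$, and hence identically $0$. This is exactly our assumption.

\subsection{Correctness}

\begin{theorem}\label{th:main}
Consider the loop \Loop\ over $\RR$.
\begin{enumerate}
\item {\tt Components} always halts. If either {\tt Components} or
{\tt Termination} answers ``nonterminating'', then \Loop\ is nonterminating.
\item Under the assumption, each of the two algorithms answers ``terminating''
if and only if \Loop\ is terminating.
\end{enumerate}
\end{theorem}
\begin{proof}
Step 0 is effective by Lemma \ref{le:exp}, Step 1 by Lemma \ref{le:basic}(3),
(F1) and (F2), and the remaining steps by (F1). So {\tt Components} halts.

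Let $E$ be the set of those $X$ such that, for every $j$, $G_j(X,n)>0$ for all
large $n$. Equivalently, $A^nX$ satisfies the loop condition for all large $n$.
Since we may start the loop at a later point of the orbit, \Loop\ is
nonterminating if and only if $E\ne\emptyset$. It thus suffices to show that
$S'\subseteq S\subseteq E$ always holds, and that $E\subseteq S'$ under the
assumption.

$S'\subseteq S$. We have $\mu_{jh}=0$ on $Z_{jh}$, and $\mu_{ji}>0$ on $W_{ji}$
by Lemma \ref{le:comp}.

$S\subseteq E$. Let $X\in S$. Given $j$, choose $i$ as in (\ref{eq:S}). In
(\ref{eq:exp}) the terms before the $i$-th are nonnegative, and those after it
are $o(g_{ji}(n))$. Hence $G_j(X,n)/g_{ji}(n)\ge\mu_{ji}(X)-o(1)$, which is
positive for large $n$.

$E\subseteq S'$. Let $X\in E$ and fix $j$. As $G_j(X,n)$ is not identically
zero in $n$, there is a least $i$ with $X\notin Z_{ji}$. For large $n$,
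\[0<G_j(X,n)/g_{ji}(n)=c_{ji}(R_j^nX)+o(1).\]
Lemma \ref{le:basic}(2) gives $\mu_{ji}(X)\ge0$, and the assumption excludes
equality. By Lemma \ref{le:comp}, $X\in W_{ji}$. Since also $X\in Z_{jh}$ for
$h<i$, and $j$ was arbitrary, $X\in S'$. \qed
\end{proof}

\section{On the Assumption}

Theorem \ref{th:main} takes the assumption as a hypothesis, as the theorem of
\cite{XZ} does. Xia and Zhang also note that their torus allows one to test the
assumption. We do not replace that test, and when the assumption fails we claim
only that $S'\subseteq S\subseteq E$. The following proposition, which plays no
part in the proof above, shows that any such test must detect multiplicative
relations.

\begin{proposition}
Let $\omega_1,\dots,\omega_d\in\QQ(\ii)$ have modulus $1$, none being a root of
unity. On $\CC^d=\RR^{2d}$ consider the loop
\[{\bf while}\quad\Big(\sum_k({\rm Im}\,w_k)^2-1>0\Big)\quad
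\{w_k:=\omega_kw_k\mbox{ for all }k\}.\]
It satisfies the assumption if and only if the $\omega_k$ are multiplicatively
independent.
\end{proposition}
\begin{proof}
Here $U=A$, the period is $1$, and the only coefficient is $\sigma(n)-1$, where
$\sigma(n)=\sum_k({\rm Im}\,\omega_k^nw_k)^2$. If the $\omega_k$ are
independent, Lemma \ref{le:torus} gives $\mu=-1$ everywhere, so the assumption
holds.

Suppose instead that $\prod\omega_k^{b_k}=1$ with $0\ne b\in\ZZ^d$. Choose
$u_k$ of modulus $1$ with $\prod u_k^{b_k}=\ii$. This product is constant on
the orbit closure of $u$, which therefore misses $\{\pm1\}^d$. So for
$w_k=\rho_ku_k$ with all $\rho_k>0$, we have $\inf\sigma>0$. Since
$({\rm Im}\,\omega_1^nu_1)^2$ is not constant, we can choose $\rho_1$ to make
$\sigma$ nonconstant. Scaling $w$ so that $\inf\sigma=1$ gives a zero of $\mu$
outside $Z$. \qed
\end{proof}

\section{Conclusion}

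We have reproved the main theorem of Xia and Zhang: under their assumption,
their criterion is correct and termination of \Loop\ over $\RR$ is decidable.
The decision procedure needs no information on rational independence, because
continuity and connectedness determine the signs that it requires. Their
conjecture that the problem over $\RR$ is undecidable without the assumption is
not addressed here.

\begin{thebibliography}{99}

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy: {\it Algorithms in Real
Algebraic Geometry}, 2nd edn. Springer, 2006.

\bibitem{Bra} M. Braverman: Termination of integer linear programs. {\it CAV}
2006, {\it LNCS 4144}, pp.~372--385.

\bibitem{Col} G.E. Collins: Quantifier elimination for real closed fields by
cylindrical algebraic decomposition. {\it Automata Theory and Formal
Languages}, {\it LNCS 33}, 1975.

\bibitem{DLNOW} J. D'Costa, E. Lefaucheux, E. Neumann, J. Ouaknine and
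J. Worrell: On the complexity of the escape problem for linear dynamical
systems over compact semialgebraic sets. arXiv:2107.02060, 2021.

\bibitem{FHG} F. Frohn, M. Hark and J. Giesl: On the decidability of
termination for polynomial loops. arXiv:1910.11588, 2019.

\bibitem{HW} G.H. Hardy and E.M. Wright: {\it An Introduction to the Theory of
Numbers}, 5th edn. Oxford University Press, 1979.

\bibitem{HOW} M. Hosseini, J. Ouaknine and J. Worrell: Termination of linear
loops over the integers. {\it ICALP} 2019.

\bibitem{Kar} T. Karimov: Verification of linear dynamical systems via
o-minimality of the real numbers. arXiv:2410.13053, 2024.

\bibitem{Mas} D.W. Masser: Linear relations on algebraic groups. In {\it New
Advances in Transcendence Theory}. Cambridge University Press, 1988.

\bibitem{Mat} Yu.V. Matiyasevich: {\it Hilbert's Tenth Problem}. MIT Press,
1993.

\bibitem{NOW} E. Neumann, J. Ouaknine and J. Worrell: On ranking function
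synthesis and termination for polynomial programs. {\it CONCUR} 2020,
article 17.

\bibitem{OW} J. Ouaknine and J. Worrell: Ultimate positivity is decidable for
simple linear recurrence sequences. {\it ICALP} 2014; arXiv:1309.1914.

\bibitem{SS} J.T. Schwartz and M. Sharir: On the ``piano movers'' problem II.
{\it Advances in Applied Mathematics} 4: 298--351, 1983.

\bibitem{Tar} A. Tarski: {\it A Decision Method for Elementary Algebra and
Geometry}, 2nd edn. University of California Press, 1951.

\bibitem{Tiw} A. Tiwari: Termination of linear programs. {\it CAV} 2004,
{\it LNCS 3114}, pp.~70--82.

\bibitem{Weyl} H. Weyl: \"Uber die Gleichverteilung von Zahlen mod.\ Eins.
{\it Mathematische Annalen} 77: 313--352, 1916.

\bibitem{XZ} B. Xia and Z. Zhang: Termination of linear programs with nonlinear
constraints. arXiv:0904.3588, 2009.

\end{thebibliography}

\end{document}
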